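# The Energy Cost of Federated Edge Learning with Streaming Data: A Characterization to Within 3 dB

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how much transmit energy a federated edge learning (FEEL) system needs in order to follow the optimum of a loss that changes as data arrive. For quadratic losses and Gaussian streams that are independent across devices, we determine the required energy of every device to within a factor of two. The lower bound is a convex program, and it applies to all coding, scheduling and aggregation rules on a Gaussian multiple-access channel with an ideal downlink. Without a bandwidth limit, a two-phase linear protocol realizes any solution of this program with at most twice its energy. The factor is independent of the number of devices, the channel gains, the arrival process, the temporal correlation of the data and the horizon. We extend the result to the minimax tracking error for smooth strongly convex losses with unknown, heterogeneous data distributions. In large energy-limited networks the gap closes, and the optimal error is given by the convex minorant of the devices' energy profile. Scheduling on orthogonal resources can need almost $K$ times more energy in a network of $K$ devices.

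## I. Introduction

In FEEL, a server trains a model on data that remain on wireless devices. When the devices keep collecting data, the minimizer of the training loss keeps moving, and they must keep spending energy so that the server can follow it. Hu, Chen and Larsson [1] formulated this problem with long-term energy budgets. They schedule devices on orthogonal sub-bands with a Lyapunov method that rewards a heuristic importance score. They also bound the mean squared distance between the model and the moving optimum.

Such designs optimize within a chosen architecture. They leave open the question behind them: *what is the least energy with which any protocol can follow the optimum to a given accuracy?* This is a causal joint source–channel coding problem with many transmitters, for which neither digital nor uncoded transmission is optimal in general.

### A. Motivation and Related Work

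Later work on streaming data analyzes gradient methods under temporal weighting [2], [3] and Lyapunov policies for data admission [4]. It does not provide lower bounds on transmit energy.

Over-the-air computation uses the superposition of signals to add local values, and it has been widely applied to learning, e.g., in [5]. Uncoded transmission is exactly optimal for certain memoryless sources that are matched to the channel [6], [7]. Block lattice codes give constant-factor distortion guarantees for sums of memoryless sources [8]. With feedback, bounds are known for two memoryless sources [9], including the energy–distortion setting without a bandwidth limit [10].

For a single transmitter, causal tracking is described by sequential rate–distortion theory [11] and by a semidefinite program [12]. To our knowledge, no corresponding characterization was available for many devices with streaming data. Table I summarizes the differences.

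**Table I. Closely related work.**

| Reference | Devices | Streaming data | Superposition | Converse for all protocols | Tightness |
|---|---|---|---|---|---|
| [1] | any | ✓ | | | – |
| [6], [7] | any | | ✓ | ✓ | exact in matched cases |
| [9], [10] | up to two | | ✓ | ✓ | exact in special cases |
| [11], [12] | one | ✓ | – | ✓ | exact |
| **This work** | any | ✓ | ✓ | ✓ | within 3 dB |

### B. Novelty and Contributions

Our main result, Theorem 1, states that on Gaussian streams every protocol can be replaced by a linear one with no larger error in any round. The replacement uses at most twice the cumulative energy, at every device and at every time. The converse uses one cut-set bound per device. The main new point is that these $K$ bounds can be met simultaneously and causally, to within a factor that does not grow with $K$.

Theorem 2 carries the characterization over to general smooth strongly convex losses. Theorem 3 gives the optimal error, with its leading constant, for arbitrary channel gains and energy budgets. Theorem 4 shows that in a large network, staying statistically efficient at all times costs at most about twice the minimum for being efficient at the final time alone.

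Several tools are borrowed. The first phase of our protocol is feedback transmission in the style of Elias and of Schalkwijk and Kailath [13]. For one device, our convex program is essentially that of [12]. Theorem 2 uses a one-step Newton correction, with anchors renewed over geometric epochs as in [14]. The construction for Theorem 3 uses tree aggregation [15] and the square-root factorization of the summation matrix [16], [17], both from private counting. The constant $1/\pi^2$ appears in [17] for linear privacy mechanisms, and we use the singular values of the summation matrix as that work does.

### C. Paper Organization

Sections II and III present the model and the optimization problems. Section IV describes the protocol, and Section V states its guarantees. Section VI gives closed-form results, and Section VII concludes. The proofs are in the Appendix.

## II. System Model

There are $K$ devices, and time is divided into rounds $t=1,2,\ldots$. Each data sample defines a loss on $\mathbb R^d$. Let $F^t$ be the average of the losses that have arrived by round $t$, and let $\theta^{t,*}$ be its minimizer. The server outputs a model $\theta(t)$ at the end of each round.

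### A. Streaming Data Model

An *environment* process specifies the arrival counts and anything else that is publicly known. Its law is arbitrary and is not affected by the protocol. Its history $\mathcal H_t$ is known to everyone at the start of round $t$.

In round $t$, device $k$ observes a vector $\xi_k(t)$ whose dimension, possibly zero, is determined by $\mathcal H_t$. Let $\xi_k^t$ collect its observations so far. Let $\xi^t$ collect those of all devices, and $\xi^t_{-k}$ those of all devices except $k$. Until Section V-B we assume that

$$\theta^{t,*}=A(t)\xi^t+\theta_0(t),\tag{1}$$

where $A(t)$ and $\theta_0(t)$ are determined by $\mathcal H_t$.

The streams are *white* if, given the whole environment, all observed entries are uncorrelated, with mean zero and variance one. They are *Gaussian* if these entries are i.i.d. $\mathcal N(0,1)$.

This model covers losses $\frac12\theta^\top H\theta-z^\top\theta$ with public $H$ and with $z$ uncorrelated across devices. The means and temporal covariances of $z$ can be arbitrary if known, because each device can whiten its stream causally. Ridge penalties, discounting and sliding windows only change $A(t)$ and $\theta_0(t)$.

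### B. Energy Consumption Model

Each round consists of finitely many uses of a real multiple-access channel with power gains $\beta_k$ and noise variance $N_0/2$. After rescaling, a channel use is

$$Y=\sum_{k=1}^K X_k+N,\qquad N\sim\mathcal N(0,1),$$

and sending $X_k$ costs $N_0X_k^2/(2\beta_k)$ joules. We call $X_k^2$ the energy. Fading is discussed in Remark 2.

The downlink is ideal, so all past outputs are public. A *protocol* chooses each $X_k$ as a function of the data of device $k$ so far, the environment history, the past outputs and a shared random seed. The model $\theta(t)$ is a function of the public information $V_t$ at the end of round $t$. Noise and seed are independent of the data and the environment. The number of channel uses in round $t$ may be any function of $\mathcal H_t$.

A protocol is *orthogonal* if in each channel use at most one device, selected from public information, transmits. This covers scheduling with bandwidth and power allocation, provided that data-dependent control messages also use the channel.

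Let $e_k(t)$ be the expected energy of device $k$ in rounds $1,\ldots,t$ given $\mathcal H_t$, which we assume finite. The tracking error is

$$D(t)=\mathbb E\big[\|\theta(t)-\theta^{t,*}\|^2\mid\mathcal H_t\big].$$

## III. Problem Formulation

For a horizon $T$ and budgets $\bar e_k$, the design problem is

$$\text{(P0)}\qquad \underset{\text{all protocols}}{\text{minimize}}\ \sum_{t\le T}\mathbb E D(t)\quad\text{subject to}\quad \mathbb E e_k(T)\le \bar e_k,\ \forall k.$$

We compare it with a problem whose variables describe the server's uncertainty about the data.

**Definition 1** (Plan). A *plan* is a sequence of positive definite matrices $\Sigma(t)$, indexed by the entries of $\xi^t$ and determined by $\mathcal H_t$, such that

$$\Sigma(t)\preceq\Sigma(t-1)\oplus\mathbf I.\tag{2}$$

The identity block corresponds to the new entries, and $\Sigma(0)$ is empty. Write $J(t)=\Sigma(t)^{-1}$, and let $J_k(t)$ be its diagonal block for device $k$. The error and the costs of the plan are

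$$\Delta(t)=\operatorname{tr}\big(A(t)\Sigma(t)A(t)^\top\big),\qquad I_k(t)=\ln\det J_k(t).$$

A plan is *separable* if every $\Sigma(t)$ is block diagonal across devices.

The second problem is

$$\text{(P1)}\qquad \underset{\text{all plans}}{\text{minimize}}\ \sum_{t\le T}\mathbb E\Delta(t)\quad\text{subject to}\quad \mathbb E I_k(T)\le \bar e_k,\ \forall k.$$

Problem (P1) is convex. Indeed, $J_k^{-1}$ is a Schur complement of $\Sigma$ and is therefore matrix concave in $\Sigma$, while $-\ln\det$ is convex and decreasing. For a deterministic environment, (P1) is a log-determinant semidefinite program whose size is polynomial in $T$ and $\dim\xi^T$.

## IV. Two-Phase Transmission Algorithm

Fix a plan. By (2), we can write

$$J(t)-\big(J(t-1)\oplus\mathbf I\big)=R^\top R,\qquad R=[R_1,\ldots,R_K],\tag{3}$$

where $R_k$ acts on $\xi_k^t$. With $J_k^-=J_k(t-1)\oplus\mathbf I$, the diagonal blocks satisfy $J_k(t)=J_k^-+R_k^\top R_k$.

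The server realizes the plan if it obtains $\sum_kR_k\xi_k^t$ in unit white noise in every round. Sending $R_k\xi_k^t$ directly can cost far more than the increase of $I_k$. We therefore first make most of each summand publicly predictable.

### A. Refinement Phase

All parties keep a public estimate $\hat\xi_k$. It is the linear minimum mean squared error (LMMSE) estimate of $\xi_k^t$ based only on the refinement observations of device $k$.

Let $\gamma_k$ be the largest eigenvalue of $(J_k^-)^{-1}R_k^\top R_k$, and let $n_k=\lceil2(1+\gamma_k)\rceil$. Device $k$ transmits alone $n_k$ times. Each time it sends $n_k^{-1/2}R_k(\xi_k^t-\hat\xi_k)$. Adding back the known term gives a fresh observation $n_k^{-1/2}R_k\xi_k^t+N$, and $\hat\xi_k$ is updated.

### B. Aggregation Phase

All devices then send $R_k(\xi_k^t-\hat\xi_k)$ simultaneously. The server adds $\sum_kR_k\hat\xi_k$ and obtains

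$$Z(t)=R\xi^t+N.\tag{4}$$

> **Algorithm 1: Realizing a plan in round $t$**
> 1. Observe $\mathcal H_t$ and compute the factorization (3).
> 2. Extend each $\hat\xi_k$ by zeros for the new entries.
> 3. For each device, run the $n_k$ refinement transmissions.
> 4. Let all devices send their residuals together, and form $Z(t)$.
> 5. Output the LMMSE estimate of $\theta^{t,*}$ from $Z(1),\ldots,Z(t)$.

## V. Optimality Analysis

### A. Main Result

**Theorem 1.** *The following statements hold for all $k$ and $t$, and for almost every realization of the environment.*

*(a) For Gaussian streams and any protocol, there is a plan with*

$$\Delta(t)\le D(t),\qquad I_k(t)\le e_k(t).$$

*(b) For white streams and any plan, Algorithm 1 has*

$$D(t)=\Delta(t),\qquad e_k(t)\le 2I_k(t).$$

*(c) For an orthogonal protocol, the plan in (a) is separable. Conversely, for every $\varepsilon>0$, a separable plan is realized by an orthogonal protocol with $e_k(t)\le(1+\varepsilon)I_k(t)$.*

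The proof is given in Appendices A and B. For Gaussian streams, the optimal values therefore satisfy

$$\text{(P0) with budgets }2\bar e\ \le\ \text{(P1) with budgets }\bar e\ \le\ \text{(P0) with budgets }\bar e.$$

The same holds when (P0) is posed for the worst case over white streams. Since the theorem applies at every $t$, it also covers per-round accuracy targets and limits on cumulative expected energy.

**Remark 1** (Data importance). For Gaussian streams, $I_k(t)/2$ is the information that the observations (4) carry about the data of device $k$ when all other data are known. Up to a factor of two, this is the only feature of its contribution that a device pays for.

**Remark 2** (Fading). Suppose that the amplitude gains are redrawn independently in each channel use and are not known in advance. Let them have means $\bar g_k>0$ and second moments $\beta_k$. The proof of (a) is unchanged when past gains are included in $V_t$.

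For (b), multiply the inputs by $\sqrt{\beta_k}/\bar g_k$ and spread each over $n$ uses with amplitude $n^{-1/2}$. Summing the outputs and dividing by $\sqrt n$ gives the static channel plus a term of variance $O(1/n)$. For a fixed environment and horizon, the factor 2 thus becomes $2\beta_k/\bar g_k^2$ as $n\to\infty$. For Rayleigh fading with compensated phase, this is $8/\pi$, or 4.1 dB.

### B. General Loss Functions

We now drop (1) and allow unknown data distributions. Each sample at device $k$ is an independent random loss $\ell$ with law $\mathcal P_k$ and mean $f_k$. The laws may differ across devices.

**Assumption 1** (Arrivals). The public count vectors $(B_1(t),\ldots,B_K(t))$ are i.i.d. over rounds and independent of the losses. Their law is known, $1\le\sum_kB_k(t)\le\bar B$, and $\lambda_k=\mathbb EB_k(t)>0$.

**Assumption 2** (Regularity). Every loss has an $L'$-Lipschitz Hessian with $\mu\mathbf I\preceq\nabla^2\ell\preceq L\mathbf I$, where $\mu>0$.

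**Assumption 3** (Moments). Let $\theta^\circ$ minimize $\sum_k\lambda_kf_k$. For $\ell\sim\mathcal P_k$,

$$\mathbb E\|\nabla\ell(\theta^\circ)-\nabla f_k(\theta^\circ)\|^2\le\sigma^2,\qquad \mathbb E\|\nabla\ell(\theta^\circ)\|^4\le G^4,$$

where $G^4\ge3\sigma^4$.

Let $S_t$ be the total number of samples by round $t$. A budget of $E_k^{\rm avg}$ joules per round means

$$\limsup_{T\to\infty}\frac{\mathbb Ee_k(T)}T\le d\,p_k,\qquad p_k=\frac{2\beta_kE_k^{\rm avg}}{dN_0}.\tag{5}$$

Define the normalized minimax tracking error

$$D^*(p)=\inf\ \sup_{\mathcal P_1,\ldots,\mathcal P_K}\ \limsup_{T\to\infty}\frac{\mu^2}{\sigma^2T}\sum_{t\le T}\mathbb E\big[S_t^2\|\theta(t)-\theta^{t,*}\|^2\big].$$

The infimum is over protocols that satisfy (5) for all admissible laws. Define $D^\perp(p)$ in the same way for orthogonal protocols.

In the *scalar problem*, each sample carries one white number and the target is the sum of all numbers so far. For this problem let

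$$\Psi(p)=\inf_{\text{plans}}\Big\{\limsup_T\frac1T\sum_{t\le T}\mathbb E\Delta(t)\ :\ \limsup_T\frac{\mathbb EI_k(T)}T\le p_k,\ \forall k\Big\}.$$

Let $\Psi^\perp(p)$ be the same infimum over separable plans.

**Theorem 2.** *Under Assumptions 1–3, for all $K$, $d$ and positive $p$,*

$$D^*(2p)\le\Psi(p)\le D^*(p),\qquad D^\perp(p)=\Psi^\perp(p).$$

*The upper bounds are approached by protocols that evaluate, on average, a bounded number of gradients and Hessians per sample.*

The proof is given in Appendices C and D.

## VI. Closed-Form Results

### A. Heterogeneous Channels and Budgets

Let every device receive one sample per round, and order the devices so that $p_1\le\cdots\le p_K$. When $p_1\le1$, let $M$ be the largest $m\le K$ with $mp_m\le1$. Let $Q$ be the greatest convex function on $[0,\ln M]$ with $Q(0)=0$ and $Q(\ln k)\le p_k$ for $k\le M$. Define

$$\Phi=\frac1{\pi^2}\int_0^{\ln M}\frac{dx}{Q'(x)}.$$

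**Theorem 3.** *(a) For all positive $p$, $D^\perp(p)=\sum_k1/(e^{p_k}-1)$.*

*(b) If $p_1\le1$, then for every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that*

$$(1-\varepsilon)\Phi-\frac{C_\varepsilon}{p_1}\le\Psi(p)\le D^*(p)\le(1+\varepsilon)\Phi+\frac{C_\varepsilon}{p_1}.$$

*(c) If $p_1\le1$, then $D^*(p)$ is within universal constant factors of $\sum_{k\le M}\frac{1+\ln k}{k\,p_k}$.*

The proof is given in Appendix E.

**Remark 3.** The gap in Theorem 2 closes whenever $p_1\Phi\to\infty$. For equal budgets $p_k=p\le1/K$ and $K\to\infty$,

$$D^*\sim\frac{\ln^2K}{\pi^2p},\qquad D^\perp\sim\frac Kp.$$

In this regime, the best orthogonal design needs about $\pi^2K/\ln^2K$ times the minimum energy for the same error. The convergence in $K$ is slow, and we have not optimized $C_\varepsilon$.

### B. Statistical Efficiency at All Times

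Theorem 1 also applies to temporally correlated data with an accuracy target at the statistical error level. Let device $k$ observe $z_k(t)=m_k+w_k(t)$, where all $m_k$ and $w_k(t)$ are independent $\mathcal N(0,1)$. The population optimum is $\frac1K\sum_km_k$. A learner with access to all data estimates it with mean squared error $1/(K(t+1))$.

Call a protocol *$\rho$-efficient* if its mean squared error is at most $1+\rho$ times this value in every round.

**Theorem 4.** *Fix $K$ and $\rho>0$, and let $T\to\infty$. Every $\rho$-efficient protocol has $e_k(T)\ge\ln T-O(1)$ for all $k$. Some $\rho$-efficient protocol has*

$$e_k(T)\le2\Big(1+\frac{1+\rho}{\rho^2K}\Big)\ln T+O(1),\quad\forall k.$$

*Every orthogonal $\rho$-efficient protocol has $\frac1K\sum_ke_k(T)\ge(1+1/\rho)\ln T-O(1)$.*

The proof is given in Appendix F. The first bound uses only the accuracy in round $T$. For $\rho=0.05$ and $K=10^4$, the coefficient of $\ln T$ lies between 1 and 2.1, whereas orthogonal access needs at least 21.

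## VII. Conclusions

A convex program determines the transmit energy needed to follow a streaming optimum to within 3 dB, and a linear two-phase protocol attains this guarantee. The result holds for arbitrary independent Gaussian streams with quadratic losses. For stationary streams with general smooth strongly convex losses, it holds in the minimax sense.

The lower bounds remain valid under bandwidth, peak-power and latency limits, but our protocols need not respect such limits. We also do not optimize computation energy. The best constant, streams that are correlated across devices, and opportunistic use of known fading magnitudes remain open.

## Appendix

### A. Proof of the Converse in Theorem 1

Condition on the environment. By causality, the conditional law of $(\xi^t,V_t)$ depends only on $\mathcal H_t$. Let $\eta=\xi^t-\mathbb E[\xi^t\mid V_t]$, and let $\Sigma(t)$ be its covariance.

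The new entries are independent of $(\xi^{t-1},V_{t-1})$, and further observations reduce the error covariance. This gives (2). The conditional mean minimizes the squared error, so (1) gives $\Delta(t)\le D(t)$.

Given $\xi_{-k}^t$, the seed and the past outputs, the inputs of all devices other than $k$ are known. The chain rule over channel uses $i$ and the Gaussian maximum-entropy bound give

$$\mathsf I(\xi_k^t;V_t\mid\xi_{-k}^t)\le\sum_i\tfrac12\ln(1+\mathbb EX_{k,i}^2)\le\tfrac12e_k(t).\tag{6}$$

The same argument without conditioning shows that $\mathsf I(\xi^t;V_t)$ is finite. Hence $\Sigma(t)$ is positive definite, and it is a plan.

The best linear prediction of $\eta_k$ from $\eta_{-k}$ has error covariance $J_k(t)^{-1}$. Therefore the differential entropy satisfies

$$h(\xi_k^t\mid\xi_{-k}^t,V_t)=h(\eta_k\mid\eta_{-k},V_t)\le\tfrac12\ln\det\big(2\pi e\,J_k(t)^{-1}\big).$$

Also $h(\xi_k^t\mid\xi_{-k}^t)=\frac12\ln\det(2\pi e\mathbf I)$. The left side of (6) is thus at least $I_k(t)/2$, which proves (a).

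For an orthogonal protocol, the likelihood of each output depends on the data of at most one device. The posterior is then a product over devices, so $\Sigma(t)$ is block diagonal. ∎

### B. Proof of Achievability in Theorem 1

If a white vector $\xi$ is observed as $R\xi+N$, its LMMSE error covariance is $(\mathbf I+R^\top R)^{-1}$. Contributions of observations with independent noises add inside the inverse. By (3), the estimate from $Z(1),\ldots,Z(t)$ has error covariance $\Sigma(t)$. Hence $D(t)=\Delta(t)$.

By induction over rounds, after $i$ refinement transmissions in round $t$, the error covariance of $\hat\xi_k$ is

$$\big(J_k^-+\tfrac i{n_k}R_k^\top R_k\big)^{-1}.$$

Let $\gamma$ range over the eigenvalues of $(J_k^-)^{-1}R_k^\top R_k$. Then

$$I_k(t)-I_k(t-1)=\sum_\gamma\ln(1+\gamma).$$

An eigenvalue $\gamma$ contributes to the refinement energy the amount

$$\frac1{n_k}\sum_{i=0}^{n_k-1}\frac{\gamma}{1+i\gamma/n_k}\le\ln(1+\gamma)+\frac{\gamma^2}{n_k(1+\gamma)}.\tag{7}$$

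Here we compared the left Riemann sum of a decreasing function with its integral. The contribution of $\gamma$ to the aggregation energy is $y=\gamma/(1+\gamma)$.

Since $n_k\ge2(1+\gamma)$, the last term of (7) is at most $y^2/2$. Moreover,

$$y+y^2/2\le-\ln(1-y)=\ln(1+\gamma).$$

The energy in round $t$ is therefore at most $2(I_k(t)-I_k(t-1))$. Summing over rounds proves (b).

For a separable plan, the estimates $\hat\xi_k$ already have joint error covariance $\Sigma(t)$. The server uses them and omits the aggregation phase. The right side of (7) is at most $(1+\gamma/n_k)\ln(1+\gamma)$. Taking $n_k\ge\gamma_k/\varepsilon$ completes (c). ∎

### C. From Sums to General Losses

Let $U(t)$ be the target of the scalar problem. A *linear tracker* is a protocol for it with the following properties:

- It uses a bounded number of channel uses per round.
- Each channel input and each error $\hat U(t)-U(t)$ is a linear combination of data and noise, with coefficients determined by the counts so far.
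- The absolute values of the data coefficients have a uniformly bounded sum.

It *attains* $(p,D_0)$ if, on white data, its expected energies and summed squared error over $T$ rounds are at most $p_kT+O(1)$ and $D_0T+O(1)$, respectively.

We also use *reports*. To report a number $x$ at scale $v$, a device first sends $x/\sqrt v$ alone, and the server rescales the output. In step $i=1,\ldots,m$, the device sends $2^i/\sqrt v$ times the server's current error, and the server corrects its estimate. After step $i$, the error is $2^{-i}\sqrt v$ times a noise sample. The total energy is $\mathbb Ex^2/v+4m$.

**Lemma 1.** *If a linear tracker attains $(p,D_0)$, then $D^*(p)\le D_0$. If it is orthogonal, then $D^\perp(p)\le D_0$.*

*Proof.* Fix $\delta\in(0,1/2]$. Set $t_0=\lceil1/\delta\rceil$ and $t_{j+1}=t_j+\lceil\delta t_j\rceil$. Constants $C$ depend only on $K$, $d$ and the quantities in Assumptions 1–3, and not on $\delta$ or the laws $\mathcal P_k$. We write $\|\cdot\|_4$ for the $L^4$ norm.

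*1) Protocol.* In round $t_j$, take $q$ gradient steps of size $1/L$ on $F^{t_j}$, where $(1-\mu/L)^q\le1/4$. Start from the previous anchor, initially zero, and call the result $\bar\theta_j$. Each device then reports its gradient sum $G_k$ and its Hessian sum at $\bar\theta_j$.

All local sums, including those for the gradient steps, are divided by $t_j$ and reported with $v=1$ and $m=\lceil2\log_2t_j\rceil$. Let $\hat H$ be the Frobenius projection of the resulting estimate of $\nabla^2F^{t_j}(\bar\theta_j)$ onto $\{H:\mu\mathbf I\preceq H\preceq L\mathbf I\}$.

For $t_j<t<t_{j+1}$, a new sample $\ell$ at device $k$ produces

$$u=\nabla\ell(\bar\theta_j)-\frac{G_k}{\lambda_kt_j}.$$

Feed the coordinates of $\sqrt d\,u/\sigma$ to $d$ fresh copies of the tracker. After rescaling, they give an estimate $\hat U(t)$ of the sum $U(t)$ of these vectors $u$. If device $k$ has received $b_k$ samples after round $t_j$, then

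$$S_t\nabla F^t(\bar\theta_j)=\sum_k\Big(1+\frac{b_k}{\lambda_kt_j}\Big)G_k+U(t).$$

Let $\hat g(t)$ be this expression with the estimates substituted. For $t_j\le t<t_{j+1}$, output

$$\theta(t)=\bar\theta_j-\hat H^{-1}\hat g(t)/S_t.$$

Before round $t_0$, output zero.

*2) Anchor accuracy.* The per-round sums of gradients at $\theta^\circ$ are i.i.d., centered and bounded in $L^4$. A sum of $n$ of them has $L^4$ norm at most $C\sqrt n$. Strong convexity and $S_t\ge t$ give

$$\|\theta^{t,*}-\theta^\circ\|_4\le C/\sqrt t.$$

For $t_j\le t\le t_{j+1}$, only samples after round $t_j$ contribute to $\nabla F^t(\theta^{t_j,*})$. Comparing their gradients with those at $\theta^\circ$ gives

$$\|\theta^{t,*}-\theta^{t_j,*}\|_4\le\frac Ct\Big(\sqrt{t-t_j}+\frac{t-t_j}{\sqrt{t_j}}\Big)\le C\sqrt{\delta/t}.$$

Hence $a_j=\sqrt{t_j}\,\|\bar\theta_j-\theta^{t_j,*}\|_4$ satisfies $a_j\le\frac{\sqrt2}4a_{j-1}+C\sqrt\delta+o(1)$. For all large $j$ and all $t$ in epoch $j$, it follows that

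$$\|\bar\theta_j-\theta^{t,*}\|_4\le C\sqrt{\delta/t},\qquad\|\bar\theta_j-\theta^\circ\|_4\le C/\sqrt t.\tag{8}$$

*3) Tracker performance.* Condition on the history through round $t_j$ and on all counts. The vectors $u$ are then independent. At device $k$, their covariance has trace at most $(\sigma+L\|\bar\theta_j-\theta^\circ\|)^2$. Their mean is $\nabla f_k(\bar\theta_j)-G_k/(\lambda_kt_j)$, which tends to zero in $L^2$ by (8) and the law of large numbers.

The data coefficients have a bounded absolute sum. So the second moment of any channel input or tracker error, summed over the $d$ copies, is at most $d$ times its value on white data, plus $o(1)$. The $o(1)$ term is uniform within the epoch.

The reported numbers have bounded second moments, so reports cost $O(\ln^2T)$ in total. Restarts cost $O(\ln T)$. Thus (5) holds, and

$$\limsup_T\frac1T\sum_{t_0\le t\le T}\mathbb E\|\hat g(t)-S_t\nabla F^t(\bar\theta_j)\|^2\le\sigma^2D_0,\tag{9}$$

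where $j$ is the epoch containing $t$.

*4) Model error.* Let $\tilde H$ be the average Hessian of $F^t$ on the segment from $\theta^{t,*}$ to $\bar\theta_j$. Then $\nabla F^t(\bar\theta_j)=\tilde H(\bar\theta_j-\theta^{t,*})$, and therefore

$$S_t\hat H\big(\theta(t)-\theta^{t,*}\big)=S_t(\hat H-\tilde H)(\bar\theta_j-\theta^{t,*})-\big(\hat g(t)-S_t\nabla F^t(\bar\theta_j)\big).$$

Let $H^\circ=\sum_k\lambda_k\nabla^2f_k(\theta^\circ)/\sum_k\lambda_k$. The per-round sums of $\nabla^2\ell(\theta^\circ)-H^\circ$ are i.i.d., centered and bounded. By the Lipschitz property and (8), both $\hat H$ and $\tilde H$ are within $C/\sqrt t$ of $H^\circ$ in $L^4$. The first term on the right thus has $L^2$ norm at most $C\sqrt\delta$.

By (9), $\|\hat H^{-1}\|\le1/\mu$ and Minkowski's inequality, the normalized error is at most $(\sqrt{D_0}+C\sqrt\delta)^2$. Let $\delta\to0$. Reports are orthogonal, which gives the second claim. For fixed $\delta$, the number of derivative evaluations by round $T$ is $O(T/\delta)$. ∎

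### D. Proof of Theorem 2

*Lower bounds.* Take $\ell(\theta)=\frac\mu2\|\theta-z\|^2$ with $z\sim\mathcal N(0,\frac{\sigma^2}{\mu^2d}\mathbf I)$. This instance satisfies Assumptions 2 and 3. The vector $(\mu\sqrt d/\sigma)S_t\theta^{t,*}$ is a sum of standard Gaussian vectors, one per sample.

Apply Theorem 1(a), and average the resulting plan over all signed permutations of the $d$ coordinates. The average has the form $\bar\Sigma(t)\otimes\mathbf I_d$. Its error is unchanged, and by convexity its costs are no larger. Hence $\bar\Sigma$ is a scalar plan with costs at most $e_k(t)/d$ and error at most the normalized error. Averaging preserves separability, so both lower bounds follow.

*Upper bounds.* Take a scalar plan that is feasible for $p$ and has long-run error $D_0$. Run Algorithm 1 for its first $T$ rounds, and repeat it afresh on successive blocks of $T$ rounds.

At each block end, every device reports the difference between its running sum and the server's previous record of that sum. Use $v=\bar BT+1$ and $m=\lceil\log_4(vT)\rceil$. This costs $O(\ln T)$ and leaves pure noise of variance at most $1/T$. Within a block, the server adds these records to the output of Algorithm 1.

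A block has finitely many count patterns, so this is a linear tracker. For any $\varepsilon>0$ and large $T$, it attains $(2p+\varepsilon,D_0+\varepsilon)$. Lemma 1 gives $D^*(p')\le\Psi(p)$ whenever $p'>2p$ in every entry. Using Theorem 1(c), we similarly get $D^\perp(p')\le\Psi^\perp(p)$ whenever $p'>p$.

Both $\Psi$ and $\Psi^\perp$ are convex. They are also finite on the positive orthant. To see this, use a rank-one update in each round that multiplies the variance of device $k$'s running sum by $e^{-p_k}$. It costs at most $p_k$ per round and keeps the error bounded. Both functions are therefore continuous, which completes the proof. ∎

### E. Proof of Theorem 3

We use two matrix facts. For positive definite $J$,

$$x^\top J^{-1}x=\max_y\,(2x^\top y-y^\top Jy).\tag{10}$$

Restricting $y$ to block $k$ gives $x^\top J^{-1}x\ge x_k^\top J_k^{-1}x_k$. Next, if $0\prec P\preceq P'$ and $x\ne0$, then

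$$\ln\frac{\det P'}{\det P}\ge\ln\frac{x^\top P'x}{x^\top Px}.\tag{11}$$

This holds because all eigenvalues of $P^{-1}P'$ are at least one, and the largest is at least the ratio on the right. Equality holds if $P^{-1}-P'^{-1}$ is a multiple of $xx^\top$.

*1) Part (a).* Let $v_t=\mathbf 1^\top J_k(t)^{-1}\mathbf 1\le t$, with $v_0=0$. By (11),

$$I_k(T)\ge\sum_{t\le T}\ln\frac{v_{t-1}+1}{v_t}=\sum_{t\le T}\ln\Big(1+\frac1{v_t}\Big)-\ln(1+v_T).$$

Jensen's inequality gives $\liminf_T\frac1T\sum_{t\le T}v_t\ge1/(e^{p_k}-1)$ for every feasible plan. Equality is attained by rank-one updates that cap $v_t$ at this value, at a cost of at most $p_k$ per round. For separable plans the errors of the devices add, so Theorem 2 proves (a).

For general plans, (10) gives

$$\Psi(p)\ge1/(e^{p_1}-1).\tag{12}$$

*2) Lower bound in (b).* We may assume $M\ge2$. For $2\le m\le M$, let $q_m$ be the slope of $Q$ on $(\ln(m-1),\ln m)$, and let $l_m=\ln\frac m{m-1}$. The slopes are positive and nondecreasing. Define

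$$W_m=(\pi q_m)^{-2}+M^2,\qquad W_{M+1}=0,\qquad w_m=W_m-W_{m+1}\ge0.$$

If $w_m>0$, then $\ln m$ is a corner or the right endpoint of $Q$, so $Q(\ln m)=p_m$.

Set $\nu_k^{(m)}=\sum_{i=\max(k,m)}^Mw_i/i$ and $\nu_k=\nu_k^{(2)}$. Then $\sum_k\nu_k^{(m)}=W_m$ and $\nu_k^{(m)}\le\min(\nu_k,W_m/m)$. Summation by parts gives

$$\sum_k\nu_kp_k\le\sum_mw_mp_m=\sum_mW_mq_ml_m=\Phi+M^2p_M\le\Phi+\frac1{p_1}.\tag{13}$$

Fix a feasible plan and a horizon $T$, and write $J=J(T)\succeq\mathbf I$. The $T\times T$ lower triangular matrix of ones has singular values

$$s_j=\Big(2\sin\frac{(2j-1)\pi}{4T+2}\Big)^{-1}\ge\frac1{\omega_j},\qquad\omega_j=\frac{j\pi}T.$$

Let $\phi_j$ be its orthonormal right singular vectors, and let $x_j=(\phi_j,\ldots,\phi_j)$. Since $\Sigma(T)\preceq\Sigma(t)\oplus\mathbf I$,

$$\sum_{t\le T}\Delta(t)\ge\sum_j\omega_j^{-2}\,x_j^\top J^{-1}x_j.\tag{14}$$

The numbers $r_{kj}=1-\phi_j^\top J_k^{-1}\phi_j\ge0$ satisfy

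$$\sum_jr_{kj}=\operatorname{tr}(\mathbf I-J_k^{-1})\le I_k(T).\tag{15}$$

In (10), choose $y_k=c_kJ_k^{-1}\phi_j$ with $c_k\ge0$. Then $\|y_k\|\le c_k$ and $y_k^\top(J_k-\mathbf I)y_k\le c_k^2r_{kj}$. The triangle inequality for the seminorm defined by $J-\mathbf I$ gives

$$x_j^\top J^{-1}x_j\ge2\sum_kc_k(1-r_{kj})-\sum_kc_k^2-\Big(\sum_kc_k\sqrt{r_{kj}}\Big)^2.\tag{16}$$

Let $m_0=\lceil\varepsilon^{-2}\rceil$. For $m_0<m\le M$, define the band

$$\Omega_m=\big(\varepsilon(m-1)/\sqrt{W_m},\ \varepsilon m/\sqrt{W_m}\,\big].$$

These bands lie in $(0,1]$. They are disjoint because $W_m$ is nonincreasing.

For $\omega_j\in\Omega_m$, put $z=\omega_j\sqrt{W_m}\in[1/\varepsilon,\varepsilon m]$ and $c_k=z\nu_k^{(m)}/W_m$. Then $\sum_kc_k=z$ and $\sum_kc_k^2\le\varepsilon z$. With $X=\omega_j^2\sum_k\nu_kr_{kj}$, we also have $\sum_kc_kr_{kj}\le X/z\le\varepsilon X$. By Cauchy–Schwarz, $(\sum_kc_k\sqrt{r_{kj}})^2\le X$. Thus (16) yields

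$$\omega_j^{-2}x_j^\top J^{-1}x_j+(1+2\varepsilon)\sum_k\nu_kr_{kj}\ge(2-\varepsilon)\frac{\sqrt{W_m}}{\omega_j}.$$

Outside the bands, the left side is nonnegative. Sum over $j$, divide by $T$ and let $T\to\infty$. The right side is a Riemann sum with spacing $\pi/T$. By (13)–(15),

$$\Psi(p)+(1+2\varepsilon)\Big(\Phi+\frac1{p_1}\Big)\ge\frac{2-\varepsilon}\pi\sum_{m_0<m\le M}\sqrt{W_m}\,l_m\ge(2-\varepsilon)\Phi-\frac{2\ln m_0}{\pi^2q_2}.$$

The first linear piece of $Q$ ends at some point $(\ln k,p_k)$ and contributes $p_k/q_2^2$ to $\pi^2\Phi$. Hence $1/q_2\le\pi\sqrt{\Phi/p_1}$. The last term above is therefore at most $\varepsilon\Phi+\ln^2m_0/(\pi^2\varepsilon p_1)$. This gives $\Psi(p)\ge(1-4\varepsilon)\Phi-C_\varepsilon/p_1$, and we rescale $\varepsilon$.

*3) Upper bound in (b).* We construct a linear tracker and apply Lemma 1. Assume $\varepsilon<1/4$.

Let $\alpha_i=4^{-i}\binom{2i}i$ be the coefficients of $(1-x)^{-1/2}$. Their convolution with themselves is the all-ones sequence, and $\alpha_i^2\le1/(\pi i)$ for $i\ge1$. We can therefore choose an integer $b\ge2$, depending only on $\varepsilon$, such that

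$$\Gamma:=\sum_{i<2b}\alpha_i^2\le(1+\varepsilon)\frac{\ln b}\pi.$$

Divide time into frames of length $n=(2b)^\Lambda$, the smallest power of $2b$ that is at least $3/(\varepsilon p_1)$.

*Frame ends.* Each device reports, with $v=n$ and $m=0$, the error in the server's record of its running sum. This error has second moment at most $2n$ before the report, and it is pure noise of variance $n$ afterwards. All devices then send these remaining errors together, divided by $\sqrt n$. The server learns the total sum with error variance $n$. The energy per round is at most $3/n\le\varepsilon p_k$.

*Within a frame.* For $j=0,\ldots,\Lambda$, divide the frame into level-$j$ blocks of length $n/(2b)^j$. Each level-$(j-1)$ block has $2b$ children. Device $k$ takes part in level $j\ge1$ if $k\ge b^j$, and levels without participants are omitted.

Let $y_{k,i}$ be the sum of its data over child $i$ of the current level-$(j-1)$ block. At the end of that child, the participants simultaneously send

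$$\sqrt{\chi_j/\Gamma}\ \sum_{i'\le i}\alpha_{i-i'}\,y_{k,i'},$$

where $\chi_j>0$ is chosen below. This costs at most $\chi_j$ per round. By convolving the outputs with $\alpha$ and rescaling, the server obtains the participants' sum over the first $i$ children, with noise variance at most $\Gamma^2/\chi_j$.

To estimate $U(t)$, the server starts from its estimate at the last frame end. For each level $j$, it adds the estimated sum over the completed children of the unfinished level-$(j-1)$ block.

This misses fewer than $n/(2b)^j$ samples of each device with $b^j\le k<b^{j+1}$, and none if $j\ge\Lambda$. The missing samples have total variance at most $\sum_{j\ge0}b^{j+1}n/(2b)^j=2bn$. All error components are uncorrelated, so the error in every round is at most

$$n+2bn+\sum_j\Gamma^2/\chi_j.\tag{17}$$

*Energy allocation.* Let $j_0=\lfloor\log_bM\rfloor$. For $j\le j_0$, set

$$\chi_j=(1-2\varepsilon)\big[Q(j\ln b)-Q((j-1)\ln b)\big].$$

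These costs telescope, and device $k$ spends at most $(1-2\varepsilon)p_k$ on them. By Cauchy–Schwarz, $\ln^2b$ is at most the bracket times the integral of $1/Q'$ over the same interval. These levels therefore contribute at most $(1+\varepsilon)^2\Phi/(1-2\varepsilon)$ to (17).

Suppose that $r=\Lambda-j_0>0$. Any participant in the remaining levels has $k>M$, so $p_k>1/(M+1)$. For these levels set $\chi_j=\varepsilon/(r(M+1))$, at a total cost of at most $\varepsilon p_k$. Since $r^2\le(2b)^r$ and $M+1\le b^{j_0+1}$, they contribute at most $\Gamma^2bn/\varepsilon$ to (17).

The total energy is at most $p_k$ per round, and $n\le6b/(\varepsilon p_1)$. Rescaling $\varepsilon$ proves the upper bound.

*4) Part (c).* By (b) and (12), $D^*(p)$ is within universal factors of $1/p_1+\Phi$. It suffices to show that $\Xi/4\le\pi^2\Phi\le\Xi$, where

$$\Xi=\sum_{k=2}^M\frac{\ln^2k-\ln^2(k-1)}{p_k}.$$

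A maximal linear piece of $Q$ from $x$ to $x'=\ln k$ has slope at least $p_k/x'$. It contributes at most $(x'^2-x^2)/p_k$ to $\pi^2\Phi$. Since $p_k$ is nondecreasing, this gives the upper bound.

For the lower bound, Cauchy–Schwarz gives $x^4/4\le Q(x)\int_0^xy^2/Q'(y)\,dy$. Divide by $x^3Q(x)$ and exchange the order of integration. This yields

$$\frac\Xi2\le\int_0^{\ln M}\frac{x\,dx}{Q(x)}\le2\pi^2\Phi.\qquad∎$$

### F. Proof of Theorem 4

The posterior mean $\hat m_k(t)=\sum_{s\le t}z_k(s)/(t+1)$ has independent Gaussian increments of variance $\delta_t=1/(t(t+1))$. Their normalized versions form Gaussian streams. By orthogonality of the posterior mean, $\rho$-efficiency is equivalent to tracking $\sum_k\hat m_k(t)$ with error at most $\rho K/(t+1)$.

*Lower bounds.* Take the plan from Theorem 1(a). Let $v_k(t)$ be the variance of $\hat m_k(t)$ under the covariance $J_k(t)^{-1}$. By (10), $v_k(T)\le\rho K/(T+1)$. The prior variance is $T/(T+1)$, so (11) gives $I_k(T)\ge\ln(T/(\rho K))$.

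For a separable plan, the average of $v_k(t)$ over $k$ is at most $\rho/(t+1)$. Applying (11) in each round gives

$$I_k(T)\ge\ln\frac{\delta_1}{v_k(T)}+\sum_{t=1}^{T-1}\ln\Big(1+\frac{\delta_{t+1}}{v_k(t)}\Big).$$

By Jensen's inequality, the average over $k$ is at least

$$\ln\frac{T+1}{2\rho}+\sum_{t=1}^{T-1}\ln\Big(1+\frac1{\rho(t+2)}\Big)=\Big(1+\frac1\rho\Big)\ln T-O(1).$$

*Upper bound.* Consider the plan generated by observing $\sqrt c\sum_k\hat m_k(t)+N$ in every round. Here $c=1/\kappa+K/\kappa^2$ and $\kappa=\rho K$, so $c=(1+\rho)/(\rho^2K)$. Its error obeys

$$\frac1{v(t)}=\frac1{v(t-1)+K\delta_t}+c,\qquad v(0)=0.$$

If $v(t-1)\le\kappa/t$, the first term on the right is at least $t/\kappa-K/\kappa^2$. Hence $v(t)\le\kappa/(t+1)$ for all $t$, as required.

The variance $v_k(t)$ obeys the same recursion with $K$ replaced by one. Thus $v_k(t)\le\kappa'/(t+1)$, where $\kappa'>0$ solves $c=1/\kappa'+1/\kappa'^2$. It follows that

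$$I_k(T)=\sum_{t\le T}\ln\big(1+c(v_k(t-1)+\delta_t)\big)\le c\kappa'(1+\ln T)+c.$$

Since $c\kappa'=1+1/\kappa'\le1+c$, Theorem 1(b) completes the proof. ∎
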